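# Datalog over Finite-Rank Semirings: The Cost of the Rank in Operations and Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Datalog program over a semiring can be evaluated by grounding it into a system $G$ of polynomial equations and solving that system. Zhao, Deep, Koutris, Roy and Tannen showed that $O(r|G|)$ semiring operations and equality tests suffice over a naturally ordered commutative semiring of rank $r$. We study how far this bound can be improved by algorithms that build their output with semiring operations. For every fixed $\varepsilon>0$ and all $3\le r\le |G|^{1-\varepsilon}$, we show that it is optimal up to a constant factor. The lower bound is unconditional, allows adaptivity and randomization, and holds for single-source reachability over one explicit semiring of each rank. If tests are free, $\Omega(r|G|/\log r)$ operations remain necessary in this range. We also show that the range is essentially the largest possible when addition is idempotent: a randomized algorithm then solves every grounding with $O(|G|^2\log^4(2r|G|))$ operations and tests in expectation.

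## 1 Introduction

Datalog over semirings gives one language for recursive computations such as reachability, shortest paths, provenance and dataflow analysis [1, 6, 10]. The rules say which facts can be derived, and the semiring says how their annotations combine. The cost of evaluation depends on both.

Zhao et al. [18] separate these two sources of cost. They first turn the program into a *grounding* $G$, a system of polynomial equations, and then solve $G$. If every strictly increasing chain of the semiring has at most $r$ steps, their worklist algorithm uses $O(r|G|)$ operations and equality tests. For example, the reachability program

$$T(y)\leftarrow U(y)\oplus\bigoplus_x T(x)\otimes R(x,y)\tag{1}$$

has a grounding of size $O(m)$ on an input with $m$ tuples, so it costs $O(rm)$. The lower bounds in [18] use non-recursive programs and concern the first phase. They leave open whether the factor $r$ is needed.

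A slowly converging example does not answer this question. A short cycle can force $r$ iterations, but repeated squaring may skip almost all of them. Over commutative semirings with idempotent addition, every *fixed* grounding costs only $O(\log r)$ operations [11]. A lower bound must therefore survive reassociation and reordering of products. It must also survive adaptivity, which is what makes Dijkstra's algorithm fast.

The closest known lower bounds restrict the operations. Eppstein [5], Atalig et al. [3] and Frisk et al. [8] consider algorithms whose updates are *relaxations* $x\leftarrow x\oplus(e\otimes y)$ along input edges. Such algorithms cannot, for instance, multiply two previously computed values.

**Our Contribution.** We ask: *how does the cost of solving a grounding depend on the rank when all semiring operations are allowed?*

We prove that program (1) requires $\Omega(rm)$ operations and tests for $3\le r\le m^{1-\varepsilon}$. This holds even if the algorithm is designed for the hard semiring, loads arbitrary constants, and uses each test to ask an arbitrary yes/no question about the input. With free tests and no constants other than $\mathbf 0,\mathbf 1$, the bound becomes $\Omega(rm/\log r)$. Circuits chosen with full knowledge of the input attain this smaller bound.

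We then show that, with idempotent addition, the linear dependence on $r$ ends near $r=|G|$. A new randomized algorithm handles all groundings, including non-linear ones, at a cost that is nearly quadratic in $|G|$ and polylogarithmic in $r$.

## 2 Preliminaries

### 2.1 Semirings

***Order and Rank.*** All semirings $(D,\oplus,\otimes,\mathbf 0,\mathbf 1)$ in this paper are commutative and naturally ordered. The latter means that the relation $x\sqsubseteq y\iff\exists z:x\oplus z=y$ is a partial order. We then say that $y$ *dominates* $x$. The *rank* is the largest number of steps in a strictly increasing chain.

***Dioids.*** A *dioid* is a semiring with $x\oplus x=x$, so that $\oplus$ is the least upper bound. In a dioid of rank at most $r$, we use two facts.

- Every family of elements has at most $r$ members whose sum dominates the whole family. To find them, keep adding a member that increases the sum. This also defines infinite sums.
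- The element $x^*=\bigoplus_{j\ge0}x^j$ equals $(\mathbf 1\oplus x)^j$ for every $j\ge r$. It costs $O(\log(2r))$ operations and satisfies $x^*\otimes x^*=x^*\sqsupseteq\mathbf 1$.

### 2.2 Groundings

A grounding $G$ has one equation $x=f_x$ for each of its $\nu$ variables, where $f_x$ is a sum of monomials. Its size $|G|\ge\nu$ counts occurrences of variables and coefficients. At rank at most $r$, iterating $f$ from $\mathbf 0$ reaches the least fixpoint $\mu$ within $r\nu$ steps. In particular, $f(y)\sqsubseteq y$ implies $\mu\sqsubseteq y$.

A grounding is *linear* if each monomial has at most one variable occurrence. We write it as $z=u\oplus Az$ and view $A$ as a weighted directed multigraph. The value $\mathrm{val}(W)$ of a walk is the product of its edge weights. Over a dioid, $\mu_x$ is the sum of $\mathrm{val}(W)\otimes u_y$ over all vertices $y$ and all walks $W$ from $x$ to $y$.

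### 2.3 Computational Model

***Algorithms.*** An algorithm sees the shape of the grounding, or the tuples of the database. Its registers initially hold the annotations, $\mathbf 0$ and $\mathbf 1$. An *operation* stores the sum or product of two registers in a new register. A *test* asks whether two registers are equal. The answers must appear in registers that the algorithm designates. The *cost* is the number of operations and tests. Randomness and all other computation are free.

An *extended algorithm* may also load any semiring element for free. Each of its tests may be any yes/no question about the annotations.

***Circuits.*** A circuit is a sequence of binary $\oplus$- and $\otimes$-gates. Each argument of a gate is an input annotation, a constant or an earlier gate. Fix the tuples of the input and the random bits of an extended algorithm with at most $s$ operations and $t$ tests. The algorithm is then a decision tree with at most $2^t$ leaves, and each leaf holds a circuit with at most $s$ gates.

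## 3 Overview and Main Results

Table 1 summarizes the results. The constants in our lower bounds depend on $\varepsilon$.

| Setting | Rank | Measure | Upper bound | Lower bound |
|---|---|---|---|---|
| all semirings | $3\le r\le N^{1-\varepsilon}$ | cost | $O(rN)$ [18] | $\Omega(rN)$ |
| dioids, linear groundings | $3\le r\le N^{1-\varepsilon}$ | gates of the best circuit for the input | $O(rN/\log r)$ | $\Omega(rN/\log r)$ |
| dioids | $r\ge N$ | expected cost | $O(N^2\log^4(2rN))$ | $\Omega(N^{2-\varepsilon})$ |

*Table 1. Worst-case bounds for groundings of size at most $N$ over commutative, naturally ordered semirings.*

### 3.1 Lower Bounds

Section 5 defines a dioid $\sigma_r$ of rank $r$ for every $r\ge3$. Our main result says that an algorithm over $\sigma_r$ must either perform almost quadratically many operations or learn $\Omega(rm)$ bits about its input.

**Theorem 3.1.** *For every $\varepsilon\in(0,1)$ there are $c\in(0,1)$ and $m_0$ such that the following holds for all $m\ge m_0$ and $r\ge3$. There are a set of at most $m$ input tuples for program (1), a vertex $b$, and a distribution of annotations from $\sigma_r$ on which every randomized extended algorithm with at most $m^{2-\varepsilon}$ operations and at most $crm$ tests outputs $T(b)$ with probability at most $2^{-crm}$.*

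**Corollary 3.2.** *Fix $\varepsilon\in(0,1)$ and let $r\ge3$. An algorithm that evaluates (1) over $\sigma_r$ with error probability at most $1/3$ has worst-case expected cost $\Omega(\min\{rm,m^{2-\varepsilon}\})$. Hence, for $3\le r\le N^{1-\varepsilon}$, the optimal cost of solving groundings of size at most $N$ over semirings of rank $r$ is $\Theta(rN)$.*

*Proof.* Put $B=\min\{crm,m^{2-\varepsilon}\}$. If the expected cost is below $B/3$ on every input, stopping after $B$ steps leaves success probability at least $1/3$. This contradicts Theorem 3.1 for large $m$. The second claim follows because (1) has a grounding of size $O(m)$, and [18] supplies the upper bound. ∎

One may prefer to count only operations. Call a circuit a *witness* for an input if its only constants are $\mathbf 0,\mathbf 1$ and, on that input, every value of the least fixpoint appears at some node. Every correct run of a non-extended algorithm produces a witness, however many tests it makes.

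**Theorem 3.3.** *Let $r\ge3$.*

1. *Every linear grounding $G$ with coefficients in a dioid of rank at most $r$ has a witness with $O(r|G|/\log r)$ gates.*
2. *Fix $\varepsilon\in(0,1)$. For large $m$ and $r\le m^{1-\varepsilon}$, some input of size at most $m$ for (1) over $\sigma_r$ requires $\Omega(rm/\log r)$ gates in every witness.*

Part (1) asserts only that the circuit exists. In the range of Corollary 3.2, finding it costs $\Omega(r|G|)$ in the worst case.

### 3.2 Upper Bounds for Large Rank

**Theorem 3.4.** *Given $r$, a randomized algorithm solves any grounding $G$ with $\nu$ variables over any dioid of rank at most $r$. It never errs, and its expected cost is $O(\nu|G|\log^4(2r\nu))$.*

Together with Corollary 3.2, this determines the exponent for dioids of polynomial rank.

**Corollary 3.5.** *For fixed $\alpha>0$, the optimal worst-case expected cost of solving groundings of size at most $N$ over dioids of rank at most $N^\alpha$ is $N^{1+\min\{\alpha,1\}\pm o(1)}$.*

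### 3.3 Applications

***Monadic Programs.*** The two phases of [18] evaluate every monadic rulewise-acyclic program at cost $O(rm)$. Program (1) belongs to this class, and Theorem 3.1 does not assume that the algorithm uses any particular grounding. For $3\le r\le m^{1-\varepsilon}$, no change to either phase improves the bound for the class by more than a constant factor.

***Stable Semirings.*** A semiring is *$p$-stable* if $\bigoplus_{j\le p}x^j=\bigoplus_{j\le p+1}x^j$ for all $x$. Naive evaluation then costs $O((p+1)\nu|G|)$ [8]. Every $\sigma_r$ is 1-stable. Taking $r=m$ shows that the resulting $O(m^2)$ bound for (1) over 1-stable semirings has the optimal exponent among all algorithms in our model.

***Sumsets.*** The subsets of $\mathbb Z_q$ under union and sumset form a dioid of rank $q$ that is not $p$-stable for $p<q-1$. The bounds of [18] and [8] both grow linearly with $q$ here. The number of semiring steps in Theorem 3.4 grows polylogarithmically.

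## 4 Assembling Paths in an Expander

This section proves the combinatorial statement behind both lower bounds. It will imply that a small circuit can multiply out only an exponentially small fraction of the long paths of an expander.

Paths are simple and directed, and we identify them with their edge sets. Write $\chi_v,\chi_X\in\mathbb Z^V$ for indicator vectors. The *boundary* of an edge $uv$ is $\partial(uv)=\chi_v-\chi_u$, and we extend $\partial$ additively to multisets of edges. A *path system* is a union of vertex-disjoint paths. The boundaries of its edges are linearly independent.

**Definition 4.1.** A sequence $\tau_1,\dots,\tau_s\in\mathbb Z^V$ *assembles* a path $P$ if there is a full binary tree with the following properties.

1. Its leaves are the edges of $P$, each occurring once.
2. Its internal nodes carry indices from $[s]$ that strictly increase towards the root.
3. The leaves below a node with index $j$ have boundary $\tau_j$.

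By linear independence, distinct internal nodes carry distinct indices. The leaves below a node need not be consecutive on $P$. This freedom accounts for commutativity.

**Example 4.2.** List the $n$ vectors $\chi_v-\chi_a$, $v\in V$, and repeat the list $n$ times. This sequence has length $n^2$ and assembles every path starting at $a$, one edge at a time, as the Bellman–Ford algorithm does.

**Proposition 4.3.** *For every $\delta\in(0,1)$ there are $d$ and $n_0\ge d$ with the following property. For every $n\ge n_0$ there are a digraph $H$ with $n$ vertices and $dn$ edges, vertices $a\ne b$, and a nonempty family $\mathcal P$ of paths from $a$ to $b$, such that every sequence of length at most $n^{2-\delta}$ assembles at most $2^{-n}|\mathcal P|$ members of $\mathcal P$.*

### 4.1 The Graph

Fix an even $d$ with $d^{\delta/24}\ge 240\cdot32$, and put $\lambda=d^{2/3}$. Friedman's theorem [7] gives, for all large $n$, a simple $d$-regular graph on $n$ vertices whose nontrivial eigenvalues have absolute value at most $2\sqrt{d-1}+1\le\lambda$. Its adjacency matrix $A$ therefore satisfies $\|A-\frac dnJ\|\le\lambda$, where $J$ is the all-ones matrix. Let $H=(V,E)$ contain both orientations of each edge, and put $L=\lfloor n/4\rfloor$.

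The first lemma follows from a standard argument, given in Appendix A.

**Lemma 4.4.** *For large $n$, the graph $H$ has at least $\frac12(d/20)^L$ paths with $L$ edges.*

For a permutation $\rho$ of $V$, let $H_\rho$ have an edge from $u$ to $\rho(v)$ for each $uv\in E$. The next lemma says that prescribing the boundary saves a factor $n$, however many components a path system has.

**Lemma 4.5.** *Let $\ell\ge3\log_dn$. For every permutation $\rho$ and every $\tau\in\mathbb Z^V$, at most $(6d)^\ell/n$ path systems in $H_\rho$ have $\ell$ edges and boundary $\tau$.*

*Proof.* Assume there is one. Then $\ell<n$ and $\tau=\chi_Y-\chi_X$ for disjoint sets $X,Y$ of a common size $q$, with $1\le q\le\ell$. Every system being counted consists of one path from each $x\in X$ into $Y$.

The adjacency matrix of $H_\rho$ is $A\Pi$ for a permutation matrix $\Pi$. Write it as $\frac dnJ+Z$. Then $\|Z\|\le\lambda$ and $ZJ=JZ=0$, so its $h$-th power is $\frac{d^h}nJ+Z^h$. Hence at most $q(d^hq/n+\lambda^h)$ walks of length $h$ lead from $X$ to $Y$.

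Put $\beta=d(\ell/n)^{1/\ell}$. Since $n^{1/\ell}\le d^{1/3}$, we have $\lambda\le\beta$. For $1\le h\le\ell$ we also have $d^hq/n\le d^h(\ell/n)^{h/\ell}=\beta^h$. The number of walks is thus at most $2q\beta^h$.

Give a walk of length $h$ the weight $(3\beta)^{-h}$. Let $w(x)$ be the total weight of the walks from $x$ into $Y$ with length between $1$ and $\ell$. Then
$$\sum_{x\in X}w(x)\le2q\sum_{h\ge1}3^{-h}=q,$$
so $\prod_{x\in X}w(x)\le1$ by the AM–GM inequality. Each path system contributes its own term $(3\beta)^{-\ell}$ to the expansion of this product. There are therefore at most $(3\beta)^\ell=(3d)^\ell\ell/n\le(6d)^\ell/n$ of them. ∎

### 4.2 Counting Assembled Paths

We cut an assembled path into pieces of logarithmic size and reveal them in the order of the sequence. Once the earlier pieces are contracted, a single entry of the sequence determines the boundary of the next piece. It thus suffices to specify a *set* of indices, and the shape of the tree is never needed.

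*Proof of Proposition 4.3.* By Lemma 4.4, some pair $a,b$ is joined by at least $(d/20)^L/(2n^2)$ paths with $L$ edges. Let $\mathcal P$ consist of these paths. Fix a sequence $\tau_1,\dots,\tau_s$ with $s\le n^{2-\delta}$. Put $K=\lceil3\log_dn\rceil$, and take $n$ large enough that $2\le K\le4\log_dn$ and $L\ge3K$.

*(i) Cut.* For each assembled $P\in\mathcal P$, fix a tree and visit its internal nodes by increasing index. Whenever at least $K$ leaves below the current node are unassigned, assign all of them to a new piece.

When a node is visited, each of its children has fewer than $K$ unassigned leaves. So the pieces $S_1,\dots,S_p$ have sizes $\ell_i\in[K,2K)$, and $\ell_0<K$ edges are left at the end. In particular, $p\ge(L-K)/(2K)\ge L/(3K)$. Let $j_1<\dots<j_p$ be the indices at which the pieces are created. The *signature* of $P$ consists of the set $\{j_1,\dots,j_p\}$ and the list $(\ell_1,\dots,\ell_p)$.

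*(ii) Contract.* We claim that, given the signature and $S_1,\dots,S_{i-1}$, there are at most $(6d)^{\ell_i}/n$ possibilities for $S_i$.

Let $F=S_1\cup\dots\cup S_{i-1}$. The components of $(V,F)$ are subpaths of $P$ or single vertices. Call them *runs*. Let $\pi(v)$ be the last vertex of the run containing $v$. Let $\rho$ exchange the first and last vertex of every run and fix all other vertices. Both maps depend only on $F$.

If $uv\in P\setminus F$, then $u$ is last in its run and $v$ is first in its run. Hence $(\pi(u),\pi(v))=(u,\rho(v))$, which is an edge of $H_\rho$. These images form the path obtained from $P$ by contracting the runs. So the image $S_i'$ of $S_i$ is a path system in $H_\rho$ with $\ell_i$ edges. Given $F$, it determines $S_i$.

Extend $\pi$ linearly by $\chi_v\mapsto\chi_{\pi(v)}$. This map sends the boundary of every edge of $F$ to zero. The leaves below the node with index $j_i$ are $S_i$ together with some edges of $F$. Therefore
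$$\partial S_i'=\pi(\tau_{j_i}).$$
The right side is known, so Lemma 4.5 proves the claim.

*(iii) Count.* The leftover edges can be chosen in at most $(dn)^{\ell_0}$ ways. A signature with $p$ pieces thus belongs to at most $n^K(6d)^Ln^{-p}$ paths. There are at most $2^L$ lists of positive integers with sum at most $L$, and each list of length $p$ extends to at most $\binom sp$ signatures. For $p\ge L/(3K)$ and large $n$,
$$\binom sp n^{-p}\le\Big(\frac{es}{pn}\Big)^p\le\Big(\frac{3eKn^{1-\delta}}{L}\Big)^p\le n^{-\delta p/2}\le d^{-\delta L/24}.$$
The last step uses $n^{1/K}\ge d^{1/4}$. So at most $n^K(12\,d^{1-\delta/24})^L$ paths are assembled. Their fraction in $\mathcal P$ is at most
$$2n^{K+2}\big(240\,d^{-\delta/24}\big)^L\le2n^{K+2}\,2^{-5L}.$$
This is at most $2^{-n}$ for large $n$, since $5L\ge5n/4-5$ and $K\log n=O(\log^2n)$. ∎

## 5 Lower Bounds for Grounding Evaluation

We now hide $r-2$ independent paths in one input. Each path uses one unit of rank. The remaining two units force every useful gate of a circuit to have a well-defined boundary.

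### 5.1 The Semiring and the Inputs

Put $k=r-2$. The elements of $\sigma_r$ are $\mathbf 0$ and the pairs $(I,z)$ with $I\subseteq[k]$ and $z\in\mathbb Z\cup\{\top\}$. Let $z\vee z'$ be $z$ if $z=z'$ and $\top$ otherwise, and let $z+\top=\top+z=\top$. Define
$$(I,z)\oplus(I',z')=(I\cup I',\,z\vee z'),\qquad(I,z)\otimes(I',z')=(I\cap I',\,z+z').$$
The element $\mathbf 0$ is neutral for $\oplus$ and annihilates $\otimes$, and $\mathbf 1=([k],0)$.

Addition distributes over $\vee$, because adding an integer is injective and adding $\top$ always gives $\top$. So $\sigma_r$ is a commutative dioid. An increasing chain can leave $\mathbf 0$ once, enlarge $I$ up to $k$ times, and move to $\top$ once. The rank is therefore $k+2=r$. For every $x$, the element $\mathbf 1\oplus x$ is $\mathbf 1$ or $([k],\top)$ and hence equals its own square. So $\sigma_r$ is 1-stable.

Take $H,a,b,\mathcal P$ from Proposition 4.3. Given $P_1,\dots,P_k\in\mathcal P$ and a *potential* $\phi:V\to\mathbb Z$, define an input with $dn+1$ tuples by
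$$U(a)=\mathbf 1,\qquad R(u,v)=\big(\{i:uv\in P_i\},\ \phi(v)-\phi(u)\big)\quad\text{for }uv\in E.\tag{2}$$
None of these annotations is $\mathbf 0$, so the set of tuples is fixed. Along any walk the second components telescope, and the value of $P_i$ has $i$ in its first component. Hence
$$T(b)=\big([k],\ \phi(b)-\phi(a)\big).\tag{3}$$
We will also use disjoint copies of this input. The copies use the same paths, and $\phi$ is then defined on all their vertices.

### 5.2 From Circuits to Sequences

We may remove the constant $\mathbf 0$ from a circuit by propagating it, without adding gates. Give each remaining node a *formal value*, which is either $\top$ or an affine function of the potential:

- The input $R(u,v)$ gets the function $\phi(v)-\phi(u)$.
- A constant $(I,z)$ gets $z$. We treat $U(a)$ as the constant $\mathbf 1$.
- A $\otimes$-gate gets the sum of the formal values of its arguments.
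- An $\oplus$-gate gets their common formal value if they are identical, and $\top$ otherwise.

The *type* of a node is the vector of linear coefficients of its formal value, or zero if that value is $\top$. The types of the gates, in order, form the *type sequence* of the circuit. It depends on neither the paths nor the potential.

Consider the affine formal values together with all functions $\phi(v)-\phi(u)$ for vertices $u,v$. A potential is *generic* for the circuit if distinct functions in this collection take distinct values on it.

**Lemma 5.1.** *Consider one or more disjoint copies of (2), with a potential that is generic for a circuit $C$. If a node of $C$ evaluates to $T(b)$ for some copy, then the type sequence of $C$ assembles each of $P_1,\dots,P_k$ in that copy.*

*Proof.* By genericity and induction over the gates, the second component of every node is its formal value evaluated at $\phi$. By (3) and genericity, the given node has formal value $\phi(b)-\phi(a)$.

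Fix $i\in[k]$ and unfold the circuit from this node into a tree. At a $\otimes$-gate keep both arguments. At an $\oplus$-gate keep one argument whose first component contains $i$. Every kept node has $i$ in its first component and has a formal value other than $\top$. In particular, a kept $\oplus$-gate has the same type as its kept argument. So the type of every tree node is the boundary of the multiset of edge leaves below it.

Every edge leaf lies on a copy of $P_i$, and the total boundary is $\chi_b-\chi_a$. By linear independence, the edge leaves are exactly the edges of $P_i$ in the given copy, each occurring once. Delete all subtrees without edge leaves and bypass all nodes with one child. Label each remaining internal node by the position of its gate in $C$. The resulting tree satisfies Definition 4.1. ∎

### 5.3 Proofs of the Lower Bounds

*Proof of Theorem 3.1.* Apply Proposition 4.3 with $\delta=\varepsilon/2$ and $n=\lfloor(m-1)/d\rfloor$. For large $m$ we have $n\ge\max\{n_0,m/(2d)\}$ and $m^{2-\varepsilon}\le n^{2-\delta}$. Draw $P_1,\dots,P_k$ from $\mathcal P$ and $\phi$ from $[M]^V$, all uniformly and independently, where $M=25n^42^{kn}$.

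Fix a circuit with one output and $s\le n^{2-\delta}$ gates. It uses at most $2s+1$ constants, so genericity concerns at most $3s+1+n^2\le5n^2$ functions. Two distinct affine functions agree on $\phi$ with probability at most $1/M$. Hence $\phi$ fails to be generic with probability at most $2^{-kn}$.

By Proposition 4.3, the type sequence assembles all $k$ paths with probability at most $2^{-kn}$. By Lemma 5.1, the circuit therefore outputs $T(b)$ with probability at most $2^{1-kn}$.

Now fix the random bits of an algorithm with at most $t$ tests. It succeeds only if one of the at most $2^t$ circuits at its leaves outputs $T(b)$. This has probability at most $2^{t+1-kn}$, and the bound survives averaging over the random bits. Put $c=1/(18d)$. Since $k\ge r/3$, we have $kn\ge3crm$. For $t\le crm$ and large $m$, the success probability is at most $2^{-crm}$. ∎

*Proof of Theorem 3.3(2).* Again take $\delta=\varepsilon/2$, and now let
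$$n=\min\big\{\max\{n_0,r^2\},\ \lfloor(m-1)/d\rfloor\big\}.$$
For large $m$ we have $n\ge n_0$, $r\le n^{1-\delta}$ and $\log n=O(\log r)$. Put $s=\lfloor kn/(8\log_2n)\rfloor\le n^{2-\delta}$.

Call a sequence *additive* if each entry is the sum of two vectors, each of which is an earlier entry or the boundary of an edge of $H$. The number of additive sequences of length at most $s$ is at most $2(dn+s)^{2s}\le2n^{6s}<2^{kn}$. Each assembles $k$ random members of $\mathcal P$ with probability at most $2^{-kn}$. So we can fix $P_1,\dots,P_k$ such that none of these sequences assembles them all.

Take $q=\lfloor m/(dn+1)\rfloor$ disjoint copies of (2). There are finitely many circuits with at most $q(s+1)$ gates and no constants besides $\mathbf 0,\mathbf 1$. Choose a potential that is generic for all of them, and suppose that one of them is a witness.

For each copy, Lemma 5.1 gives $k$ trees. The types of the gates labelling their internal nodes form an additive sequence that assembles $P_1,\dots,P_k$. There are therefore at least $s+1$ such gates. Their types are nonzero and supported on that copy, so different copies use different gates. Thus every witness has at least $q(s+1)=\Omega(rm/\log r)$ gates. ∎

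The matching upper bound, Theorem 3.3(1), is proved in Appendix B.

## 6 Grounding Evaluation over Dioids of Large Rank

We prove Theorem 3.4 in three stages: closed walks, linear groundings and general groundings. The rank enters mainly through the fact that any sum is attained by $r$ of its terms. Random sampling can capture that many terms with logarithmic overhead.

Put $\Lambda=\log_2(2r\nu)$. Graphs in this section have $\nu$ vertices and at most $N$ weighted edges, where $N\ge\nu$. Loops and parallel edges are allowed.

### 6.1 Closed Walks

Call a nonempty closed walk *thin* if it leaves each vertex at most twice.

**Lemma 6.1.** *With $O(\nu N\Lambda^2)$ operations one can compute, for every vertex $x$, a sum $c_x$ of values of closed walks at $x$. With probability at least $1-2^{-9\Lambda}$, every $c_x$ dominates the values of all thin closed walks at $x$.*

*Proof.* We sample hubs as Ullman and Yannakakis do [17]. Start with $c_x=\mathbf 0$. For each power of two $\ell<4\nu$, draw $\lceil40\nu\Lambda/\ell\rceil$ independent uniform vertices. For each drawn vertex $v$, run $\ell$ rounds of Bellman–Ford iteration towards $v$ and away from $v$. For every $x$, this gives the sum over walks of length at most $\ell$ from $x$ to $v$, and the same sum from $v$ to $x$. Add their product to $c_x$. Each value of $\ell$ costs $O(\nu N\Lambda)$ operations.

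For each $x$, fix at most $r$ thin closed walks at $x$ whose sum dominates all of them. Each has length at most $2\nu$. If its length lies in $(\ell/2,\ell]$, it has more than $\ell/4$ distinct vertices. It is included in $c_x$ unless the sample for $\ell$ misses all of these, which has probability at most $e^{-10\Lambda}$. A union bound over at most $r\nu\le2^\Lambda$ walks completes the proof. ∎

We say that a call to Lemma 6.1 *succeeds* if the domination property holds.

### 6.2 Linear Groundings

**Lemma 6.2.** *Given a system $z=u\oplus Az$, one can compute a vector dominated by its least solution using $O(\nu N\Lambda^3)$ operations, including $\lceil\Lambda\rceil$ calls to Lemma 6.1. If all calls succeed, this vector is the least solution.*

*Proof.* Put $h=\lceil\Lambda\rceil$ and $w_x^{(0)}=\mathbf 1$. For $i=0,\dots,h-1$, obtain $A_i$ from $A$ by multiplying every edge leaving $x$ by $w_x^{(i)}$. Apply Lemma 6.1 to $A_i$ and set $w_x^{(i+1)}=(w_x^{(i)}\oplus c_x)^*$. Finally, run $\nu$ iterations of
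$$z_x\leftarrow w_x^{(h)}\otimes(u\oplus Az)_x\tag{4}$$
from $\mathbf 0$. The cost is as stated. Every $w_x^{(i)}$ is a sum of values of closed walks at $x$ in $A$, so the result is dominated by the least solution.

Suppose all calls succeed. It suffices to show $z_x\sqsupseteq\mathrm{val}(W)\otimes u_y$ for every walk $W$ from $x$ to $y$ of length at most $r\nu$. Split the edge multiset of $W$ into a simple path $Q_0$ from $x$ to $y$, possibly a single vertex, and at most $r\nu$ simple cycles. Join two of these parts if they share a vertex. The resulting graph is connected. Take a breadth-first spanning tree rooted at $Q_0$, which is the *loop tree* of [8]. Parts whose depths differ by at least two share no vertex.

We claim the following. *If the subtree of a cycle $Q$ has fewer than $2^i$ parts, then the product of their values is dominated by $w_v^{(i)}$ for every vertex $v$ of $Q$.*

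The claim is vacuous for $i=0$. For $i+1$, descend from $Q$ to a leaf, always moving to a child with a largest subtree. The cycles on this descent form a connected multigraph in which every vertex has equal in-degree and out-degree. Each vertex lies on at most two of them. So they combine into a thin closed walk $W'$ at $v$.

Every subtree hanging off the descent has fewer than $2^i$ parts, and its root shares a vertex $v'$ with $W'$. By induction its product is dominated by $w_{v'}^{(i)}$. Since $w_{v'}^{(i)}\otimes w_{v'}^{(i)}=w_{v'}^{(i)}\sqsupseteq\mathbf 1$, one factor per vertex covers all these subtrees. The whole product is thus dominated by the value of $W'$ in $A_i$, and hence by $w_v^{(i+1)}$. This proves the claim.

Since $r\nu<2^h$, the claim applies with $i=h$ to every child of $Q_0$. Therefore
$$\mathrm{val}(W)\sqsubseteq\mathrm{val}(Q_0)\otimes\bigotimes_{v\text{ on }Q_0}w_v^{(h)}.$$
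The path $Q_0$ has at most $\nu$ vertices. After $\nu$ iterations of (4), $z_x$ dominates the right side multiplied by $u_y$. ∎

### 6.3 General Groundings

For a vector $y$, define the *derivative graph* $D_f(y)$ as follows. Each occurrence of a variable $x'$ in a monomial of $f_x$ gives an edge $x\to x'$. Its weight is the product of the other factors of that monomial, evaluated at $y$. Prefix and suffix products compute all weights with $O(|G|)$ operations.

Step 3 below is a form of Newton's method [6, 11]. The preprocessing in steps 1 and 2 makes logarithmically many Newton steps sufficient.

> **Algorithm 1: Grounding evaluation over a dioid of rank at most $r$**
>
> 1. Compute $y^{(0)}=f^\nu(\mathbf 0)$.
> 2. Apply Lemma 6.1 to $D_f(y^{(0)})$. Put $w_x=c_x^*$ and $g_x=w_x\otimes f_x$.
> 3. For $i=0,\dots,\lfloor\log_2\nu\rfloor$, obtain $y^{(i+1)}$ by applying Lemma 6.2 to $z=g(y^{(i)})\oplus D_g(y^{(i)})\,z$.
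> 4. If the last vector $y$ satisfies $f(y)=y$, return it. Otherwise restart.

*Proof of Theorem 3.4.* *(i) Soundness.* Since $y^{(0)}\sqsubseteq\mu$, each edge $e:x\to x'$ of $D_f(y^{(0)})$ satisfies $\mathrm{val}(e)\otimes\mu_{x'}\sqsubseteq\mu_x$. Hence $w_x\otimes\mu_x=\mu_x$, and so $g(\mu)=\mu$. If $y^{(i)}\sqsubseteq\mu$, then $g(y^{(i)})\oplus D_g(y^{(i)})\mu\sqsubseteq\mu$, which gives $y^{(i+1)}\sqsubseteq\mu$. A returned vector is therefore a fixpoint below $\mu$, and equals $\mu$.

*(ii) Completeness.* Suppose all calls to Lemma 6.1 succeed. In a *derivation tree*, each node carries a variable $x$ and a monomial of $f_x$, and has one child per variable occurrence in that monomial. The value of the tree is the product of its coefficients. The value $\mu_x$ is the sum over all trees with root variable $x$. Call a tree *simple* if no branch repeats a variable. Such a tree has at most $\nu$ levels, so its value is dominated by $y_x^{(0)}$.

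Take any derivation tree and mark one node for each variable that occurs in it. Suppose some subtree without marks is not simple. In it, choose a lowest node that has a proper descendant with the same variable $x$. Replace the subtree of that node by the subtree of this descendant.

The removed part consists of a branch that traces a simple cycle through $x$, with simple trees attached. Its value is dominated by the value of that cycle in $D_f(y^{(0)})$, and hence by $w_x$. Repeat until all subtrees without marks are simple. No mark is removed.

Define the *adjusted value* of a subtree by including an extra factor $w_x$ at each marked node with variable $x$. Since $w_x\otimes w_x=w_x\sqsupseteq\mathbf 1$, the adjusted value of the final tree dominates the value of the original tree.

We claim that a subtree with root variable $x$ and fewer than $2^i$ marks has adjusted value dominated by $y_x^{(i)}$. For $i=0$ the subtree is simple. For $i+1$, use induction on the height. At most one child has $2^i$ or more marks in its subtree.

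- If there is no such child, the adjusted value is dominated by $g_x(y^{(i)})$.
- If there is one, with variable $x'$, the adjusted value is dominated by $\mathrm{val}(e)\otimes y_{x'}^{(i+1)}$ for an edge $e:x\to x'$ of $D_g(y^{(i)})$.

Both expressions are dominated by $y_x^{(i+1)}$, because $y^{(i+1)}$ solves the system in step 3. This proves the claim. There are at most $\nu$ marks, so the last vector dominates every derivation tree and equals $\mu$.

*(iii) Cost.* One attempt uses $O(\nu|G|\Lambda^4)$ operations and $\nu$ tests. It makes at most $3\Lambda^2$ calls to Lemma 6.1, so it fails with probability at most $3\Lambda^22^{-9\Lambda}<1/2$. The expected number of attempts is below two. ∎

## 7 Related Work

**Datalog over Semirings.** Green et al. [10] defined the semiring semantics, and Abo Khamis et al. [1] related convergence to stability. Besides the finite-rank bound, Zhao et al. [18] give an $O(|G|\log|G|)$ algorithm for totally ordered absorptive semirings. Frisk et al. [8] prove that $O((p+1)\nu)$ iterations suffice over $p$-stable semirings. Over commutative dioids, Newton's method converges in $\nu$ steps [6]. With Gaussian elimination this gives $O(\nu^4+\nu|G|+\nu^2\log(2r))$ operations. Theorem 3.4 reduces this from quartic to nearly quadratic for groundings of size $O(\nu)$ and polynomial rank. Its proof combines the derivation-tree analysis of Newton's method [6] with loop trees [8], heavy paths [16] and hub sampling [17]. The marking argument follows proofs of Parikh's theorem [15].

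**Lower Bounds for Path Algorithms.** Eppstein [5] bounds the length of non-adaptive relaxation schedules. Atalig et al. [3] prove an $\Omega(n^3)$ bound on complete graphs for relaxations guided by three kinds of comparisons. They use a potential to make comparisons uninformative, whereas our potential restricts which sums are useful. Frisk et al. [8] show that their operation bound is optimal among relaxation algorithms. Jukna and Schnitger [13] prove the optimality of Bellman–Ford for switching networks. Theorem 3.1 allows arbitrary operations and tests and gives the dependence on the rank. It does not recover the dense-graph bound of [3] or the factor $p$ of [8].

**Circuits over Semirings.** Analyzing a monotone circuit through its parse trees goes back to Jerrum and Snir [12]. The second component of $\sigma_r$ is the flat lattice used in constant propagation [14]. The logarithmic saving in Theorem 3.3(1) is a precomputation in the style of the Four Russians method [2]. Fan et al. [9] study circuits for Datalog over absorptive semirings, mainly their depth. Those circuits must be correct for all annotations, while a witness may be tailored to a single input.

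## 8 Conclusion

Counting semiring operations and tests, the $O(r|G|)$ bound of [18] is optimal for $3\le r\le|G|^{1-\varepsilon}$, already for reachability. Over commutative dioids of polynomial rank, the optimal exponent stops growing at $r=|G|$.

These results concern semiring steps and do not give a word-RAM lower bound. We leave open the exact cost near $r=|G|$, and whether Theorem 3.4 extends to non-idempotent addition. Since $\sigma_r$ is not absorptive, our lower bound also leaves open whether absorptive semirings admit a better dependence on the rank.

## References

[1] M. Abo Khamis, H. Q. Ngo, R. Pichler, D. Suciu, Y. R. Wang. Convergence of Datalog over (pre-)semirings. PODS 2022.

[2] V. Arlazarov, E. Dinic, M. Kronrod, I. Faradžev. On economical construction of the transitive closure of a directed graph. Soviet Math. Dokl. 11, 1970.

[3] S. Atalig, A. Hickerson, A. Srivastav, T. Zheng, M. Chrobak. Lower bounds for adaptive relaxation-based algorithms for single-source shortest paths. ISAAC 2024. arXiv:2411.06546.

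[4] I. Ben-Eliezer, M. Krivelevich, B. Sudakov. The size Ramsey number of a directed path. J. Combin. Theory Ser. B 102, 2012.

[5] D. Eppstein. Lower bounds for non-adaptive shortest path relaxation. WADS 2023.

[6] J. Esparza, S. Kiefer, M. Luttenberger. Newtonian program analysis. J. ACM 57(6), 2010.

[7] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. Mem. Amer. Math. Soc. 195, 2008.

[8] S. Frisk, S. Im, P. Koutris, B. Moseley, H. Ngo, K. Pruhs, H. Zhao. Optimal convergence of iterative methods for Datalog°. arXiv:2610.04062, 2026.

[9] A. Z. Fan, P. Koutris, S. Roy. Circuits and formulas for Datalog over semirings. PODS 2025. arXiv:2504.08914.

[10] T. J. Green, G. Karvounarakis, V. Tannen. Provenance semirings. PODS 2007.

[11] M. Hopkins, D. Kozen. Parikh's theorem in commutative Kleene algebra. LICS 1999.

[12] M. Jerrum, M. Snir. Some exact complexity results for straight-line computations over semirings. J. ACM 29(3), 1982.

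[13] S. Jukna, G. Schnitger. On the optimality of Bellman–Ford–Moore shortest path algorithm. Theoret. Comput. Sci. 628, 2016.

[14] G. Kildall. A unified approach to global program optimization. POPL 1973.

[15] R. Parikh. On context-free languages. J. ACM 13(4), 1966.

[16] D. Sleator, R. Tarjan. A data structure for dynamic trees. J. Comput. Syst. Sci. 26(3), 1983.

[17] J. Ullman, M. Yannakakis. High-probability parallel transitive-closure algorithms. SIAM J. Comput. 20(1), 1991.

[18] H. Zhao, S. Deep, P. Koutris, S. Roy, V. Tannen. Evaluating Datalog over semirings: a grounding-based approach. PODS 2024. arXiv:2403.12436.

## A Missing Details from Section 4

*Proof of Lemma 4.4.* Our choice of $d$ gives $\lambda\le d/45$. If $X,Y$ are disjoint sets of at least $n/3$ vertices each, the number of edges from $X$ to $Y$ is at least
$$\frac{d|X||Y|}n-\lambda\sqrt{|X||Y|}\ \ge\ \frac{dn}9-\frac{dn}{90}=\frac{dn}{10}.$$
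Keep each directed edge independently with probability $20/d$. With probability at least $1-3^ne^{-2n}\ge1/2$, every such pair has a kept edge from $X$ to $Y$.

In that event we use the depth-first search argument of [4]. Search the kept graph, restarting whenever the stack empties. Let $X$ be the set of finished vertices and $Y$ the set of unvisited ones. No kept edge leads from $X$ to $Y$. Each push or pop raises $|X|-|Y|$ by one, so at some moment $|X|=|Y|$. Both sizes are then below $n/3$. The stack holds more than $n/3$ vertices, and they form a kept path with at least $L$ edges when $n\ge12$.

The expected number of kept paths with $L$ edges is thus at least $1/2$. Each such path of $H$ is kept with probability $(20/d)^L$, which proves the lemma. ∎

## B Missing Details from Section 5

*Proof of Theorem 3.3(1).* We may assume $r\ge4$. Multiply out the coefficients of each monomial and split long sums using new variables. After $O(|G|)$ operations the system has the form $z=u\oplus Az$, with $N=O(|G|)$ variables and out-degree at most two. Put $\ell=\lfloor\frac12\log_2r\rfloor$. Precompute the values of all walks of length at most $\ell$, using $O(2^\ell N)$ gates.

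Write $Bz=z\oplus Az$. We maintain a computed vector $z$ with $u\sqsubseteq z\sqsubseteq\mu$, starting from $z=u$. Then $z\sqsubseteq Bz\sqsubseteq B^2z\sqsubseteq\dots\sqsubseteq\mu$. These later vectors are used only in the analysis until the final step.

If $B^{2\ell}z=B^{2\ell-1}z$, then this vector $y$ satisfies $u\oplus Ay\sqsubseteq y$ and so equals $\mu$. We compute it with $O(\ell N)$ gates and stop.

Otherwise there is a walk $v_{2\ell}\to\dots\to v_0$ whose terms
$$t_j=\mathrm{val}(v_j\to\dots\to v_0)\otimes z_{v_0}$$
satisfy $t_{2\ell}\not\sqsubseteq(B^{2\ell-1}z)_{v_{2\ell}}$. It follows that $t_j\not\sqsubseteq(B^{j-1}z)_{v_j}$ for every $j\ge1$, since domination at $v_j$ would propagate to $v_{2\ell}$. Also $t_j\sqsubseteq(B^jz)_{v_j}$. Obtain $z'$ from $z$ by adding $t_\ell$ at $v_\ell$. This takes two gates and preserves $u\sqsubseteq z'\sqsubseteq\mu$.

To measure the progress, start from $B^\ell z$ and add $t_j$ at $v_j$ for $j=\ell+1,\dots,2\ell$ in turn. Just before $t_j$ is added, the vector is dominated by $B^{j-1}z$, so every addition is a strict increase. The final vector is dominated by $B^\ell z'$. Thus each update advances $B^\ell z$ along a strictly increasing chain of at least $\ell$ steps.

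A strictly increasing chain of vectors has at most $rN$ steps, so there are at most $rN/\ell$ updates. The total number of gates is $O(2^\ell N+rN/\ell+\ell N)=O(r|G|/\log r)$. ∎
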